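# Optimal Rate Guarantees for a Single Overlay Multicast Tree on Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In overlay multicast, a receiver takes the stream from one parent and cannot take it faster than that parent does. Ideal multirate IP multicast has no such restriction: on a tree network, it serves every receiver at the bottleneck capacity of its own path from the server. We ask what fraction of this rate one overlay tree can guarantee to all receivers at once. For physical networks that are trees with the hosts at the leaves, we determine the worst case exactly. It is $3-2\sqrt2\approx0.172$ when the two directions of a link share its capacity, and $6-4\sqrt2\approx0.343$ when each direction has the full capacity. Both fractions are attained by explicit constructions that use the topology and capacities but not the receivers' utilities. For shared links, we also determine the worst case for every prescribed finite set of link speeds.

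## I. Introduction

### A. Motivation

Overlay multicast [2] moves the replication of a stream from routers to end hosts. Cui, Xue and Nahrstedt [1] argue that this suits heterogeneous receivers, since every relay can adapt the rate that it forwards. They describe the feasible rates by a *capacity constraint* on each physical link and a *data constraint*, which forbids a child to receive faster than its parent. They then maximize aggregate utility on a given overlay tree.

This leaves open whether any tree has a good feasible region. A natural benchmark is the rate $b_f$ that receiver $f$ would obtain if it were alone. On a tree network, layered IP multicast [3] with arbitrarily fine layers delivers all these rates simultaneously. What is the largest $\alpha$ such that one overlay tree can always give every receiver at least $\alpha b_f$?

### B. Challenges

If all capacities are equal, the answer is $1/2$ for shared links, attained by chaining the receivers in depth-first order. With unequal capacities, the two constraints conflict. The capacity constraint favors ordering receivers by location, while the data constraint requires ordering them by rate. In fact, exactly proportional rates $x_f=\alpha b_f$ cannot be guaranteed for any constant $\alpha>0$ (Remark 1 in Appendix C). Some receivers must get more than their share so that they can relay.

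Once this is allowed, some constant is easy to obtain. Rounding the $b_f$ up to powers of two and using one depth-first chain per value gives $1/8$. The difficulty is the exact value, which requires a better construction and an impossibility proof covering all overlay trees and all rates.

### C. Contributions

All four theorems concern tree networks with hosts at the leaves and one parent per receiver.

1. With shared links, the fraction $3-2\sqrt2$ is always achievable, with at most two children per host (Theorem 1).
2. With symmetric full-duplex links, the fraction $6-4\sqrt2$ is always achievable (Theorem 2).
3. Neither constant can be increased, even if hosts may have any number of children (Theorem 3).
4. With shared links whose speeds come from a given finite set, a short recursion gives the exact worst case (Theorem 4). For 10, 100 and 1000 Mbps it is $100/211$.

The closest earlier guarantees concern the max-min objective [4], [5], restrict where bottlenecks occur [7], or use several trees [8]. With several trees and symmetric full-duplex links, the fraction 1 is achievable [8]. Our full-duplex constant is therefore the exact worst-case cost of having one parent.

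Sec. II gives the model. Secs. III and IV give the constructions, and Sec. V the matching limits. Sec. VI covers earlier work and Sec. VII concludes. The theorems are proved in the appendices.

## II. Network Model

A *tree network* is a finite tree whose links $l$ have capacities $c_l>0$. One leaf is the server, which we take as the root. The other leaves are the receivers $\mathcal F=\{1,\dots,F\}$, and the inner nodes are routers. The *bottleneck rate* $b_f$ is the least capacity on the path from the server to $f$.

An *overlay tree* is a tree on the hosts, rooted at the server. Receiver $f$ gets one unicast flow, also called $f$, from its parent $f^p$. This flow has rate $x_f\ge0$ and follows the physical path from $f^p$ to $f$. Let $\mathcal F(l)$ be the set of flows using link $l$. The constraints of [1] are

$$\sum_{f\in\mathcal F(l)}x_f\le c_l\quad\text{for every link }l,\tag{1}$$

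$$x_f\le x_{f^p}\quad\text{whenever }f^p\text{ is a receiver}.\tag{2}$$

The left side of (1) is the *load* of $l$. It counts both directions, and we call such links *shared*. For *full-duplex* links, (1) is imposed on each direction separately, with the same $c_l$. We impose no other bounds on rates.

Our running example is the network of [1, Fig. 1]. The server and hosts 1 and 2 are attached to one router by links of capacities 6, 3 and 8. Hosts 3, 4 and 5 are attached to a second router by links of capacities 10, 2 and 2. A link of capacity 15 joins the routers. Thus $\boldsymbol b=(3,6,6,2,2)$.

## III. Tree Construction for Shared Links

### A. Problem Formulation

A network *admits guarantee $\alpha$* if some overlay tree has feasible rates with $x_f\ge\alpha b_f$ for all $f$.

It is convenient to rescale. A *$C$-solution* is an overlay tree with rates satisfying (2), such that $x_f\ge b_f$ for all $f$ and every link $l$ has load at most $Cc_l$. A network admits guarantee $1/C$ exactly when it has a $C$-solution.

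We use the constants

$$q=1+\frac1{\sqrt2},\qquad \theta=\frac1q=2-\sqrt2,\qquad K=\frac{1+\sqrt2}2,$$

which satisfy

$$\sum_{k\ge0}\theta^k=2K,\qquad 2q+2K=3+2\sqrt2.\tag{3}$$

### B. Line Problem

Rank the receivers by non-increasing $b_f$, breaking ties arbitrarily. Assign each link to the first-ranked receiver below it. The links assigned to $v$ form a path that starts at $v$ and runs upward. We call it the *spine* of $v$. Every link on it has $c_l\ge b_v$.

The spine of the first receiver reaches the server. The spine of any other receiver $u$ ends at a router inside the spine of an earlier receiver $v$. We then call $u$ a *client* of $v$, and we have $b_u\le b_v$. The *group* of $v$ consists of $v$ and its clients.

Fix a group with $m\ge1$ clients. Put $v$ at position 0. Number the clients $1,\dots,m$ from the bottom of the spine to the top, ordering those at the same router arbitrarily. Write $b_i$ for the bottleneck rate of client $i$, and let $\beta=\max_{i\ge1} b_i$.

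A *schedule* is a tree on $\{0,\dots,m\}$ rooted at 0, with rates such that every client $i$ satisfies:

- **S1.** $b_i\le x_i\le\min\{qb_i,\beta\}$.
- **S2.** $x_i$ is at most the rate of its parent, unless that parent is 0.
- **S3.** The flows that $i$ sends in the schedule have total rate at most $qb_i$.

Between consecutive positions lies a *gap*. A flow crosses the gaps between its two ends, *upward* if the position increases and *downward* otherwise. The line problem is to find a schedule that loads every gap lightly.

Divide the clients into classes

$$V_k=\{i\ge1:\theta^{k+1}\beta<b_i\le\theta^k\beta\},\qquad k\ge0.$$

Then

$$b_i\le\theta^k\beta<qb_i\quad\text{for }i\in V_k.\tag{4}$$

### C. Algorithm

Let $W_1,\dots,W_n$ be disjoint nonempty sets of clients, with rates $r_1>\dots>r_n$. Their *zigzag chain* starts at 0, visits $W_1$ in increasing order of position, then $W_2$ in decreasing order, and continues alternately. The flow into each member of $W_j$ has rate $r_j$.

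**Table I. Algorithm for shared links**

| Step | Action |
|---|---|
| 1 | Compute the spines and groups. |
| 2 | Feed the first-ranked receiver from the server at its bottleneck rate. |
| 3 | In each group, use the zigzag chain of the nonempty classes $V_k$, with rates $\theta^k\beta$. |
| 4 | Divide all rates by $3+2\sqrt2$. |

**Theorem 1:** On every tree network with shared links, the algorithm of Table I returns an overlay tree in which each host has at most two children, together with feasible rates $x_f\ge(3-2\sqrt2)\,b_f$.

Appendix A contains the proof.

### D. Example

Rank the receivers of the running example as $2,3,1,4,5$. Host 2 has clients 3 and 1, and host 3 has clients 4 and 5. Before Step 4, the server feeds host 2 at rate 6. The chain $2\to3\to1$ has rates $6$ and $6\theta$, and the chain $3\to4\to5$ has rates 2 and 2.

The largest ratio of load to capacity is 2, on the access link of host 4. This tree therefore gives guarantee $1/2$. The tree in [1], with rates $(2,4,4,2,2)$, gives $2/3$. So the algorithm need not be optimal on a particular network, although Theorem 3 shows that it is optimal in the worst case.

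## IV. Tree Construction for Full-Duplex Links

### A. Balancing the Two Directions

The zigzag chain puts at most $2K\beta$ on a gap, but splits it unevenly between the directions. To double the guarantee, we need at most $K\beta$ in each direction.

Scale the group so that $\beta=1$, and set

$$\sigma=\theta+\theta^2=0.9289\ldots,\qquad \tau=\theta^3+\theta^6+\theta^9+\dots=0.2515\ldots$$

Since $K=1.2071\ldots$ and $q\sigma=1+\theta=1.5857\ldots$, we have

$$\theta<\sigma<1,\qquad \sigma+\tau<K,\qquad K+\tau<q\sigma.\tag{5}$$

Fix a set $J\subseteq\{3,4,\dots\}$ with

$$\sum_{k\in J}\theta^k=K-1,\qquad \sum_{k\ge3,\ k\notin J}\theta^k=K-\sigma.\tag{6}$$

Lemma 3 shows that a greedy choice gives such a set.

Let $y$ be the highest client position with $b_y>\sigma$. By (5), it exists and belongs to $V_0$. This client has spare sending capacity, which we use to reverse some chains. For $k\ge3$, let $V_k^+$ and $V_k^-$ be the parts of $V_k$ above and below $y$.

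### B. Algorithm

Write $\mathrm{Up}(a,W,r)$ for the chain that starts at $a$ and visits $W$ in increasing order at rate $r$. Write $\mathrm{Down}(a,W,r)$ for the same chain with $W$ visited in decreasing order. If $W$ is empty, the chain has no flows and its last host is $a$.

**Table II. Balanced schedule for one group**

| Step | Action |
|---|---|
| 1 | From 0, visit $V_0$ in increasing order, at rate 1 up to and including $y$, and at rate $\sigma$ afterwards. From the last host $z$, add $\mathrm{Down}(z,V_1,\theta)$ and $\mathrm{Down}(z,V_2,\theta^2)$. |
| 2 | For $k=3,6,9,\dots$, add $\mathrm{Up}(y,V_k^+,\theta^k)$. From its last host $z_k$, add $\mathrm{Down}(z_k,V_{k+1}^+,\theta^{k+1})$ and $\mathrm{Down}(z_k,V_{k+2}^+,\theta^{k+2})$. |
| 3 | For each $k\ge3$, add $\mathrm{Up}(0,V_k^-,\theta^k)$ if $k\in J$, and $\mathrm{Down}(y,V_k^-,\theta^k)$ otherwise. |

The full-duplex algorithm is Table I with two changes. It uses this schedule, multiplied by $\beta$, in every group, and its final divisor is $q+K$. Only indices up to the last nonempty class need to be processed.

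**Theorem 2:** On every tree network with full-duplex links, this algorithm returns an overlay tree together with feasible rates $x_f\ge(6-4\sqrt2)\,b_f$.

Appendix B contains the proof.

## V. Limits of a Single Tree

### A. Arbitrary Capacities

**Theorem 3:** For every $\alpha>3-2\sqrt2$, some tree network with shared links does not admit guarantee $\alpha$. For every $\alpha>6-4\sqrt2$, some tree network with full-duplex links does not admit guarantee $\alpha$. In both cases all routers may be taken to have degree three.

The proof, in Appendix C, starts from a subnetwork that cannot send out a fast flow. Hanging scaled copies of it along a path forces many slower flows onto one link. The enlarged subnetwork can then send out even less. After finitely many rounds, it cannot feed a copy of itself.

### B. Prescribed Link Speeds

Let $S$ be a finite set of positive speeds, and let $C>0$. For $s\in S$, in increasing order, we define a number $\rho(s)\ge s$. It represents the largest speed that a subnetwork with top bottleneck rate $s$ can always relay.

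For $r\in S$ with $r\ge s$, put $s_0=r$. For $j=1,2,\dots$, let $s_j$ be the largest $t\in S$ with $t<s$ and $\rho(t)<s_{j-1}$, stopping when there is none. This gives a decreasing sequence $s_1,\dots,s_n$, possibly empty. The pair $(s,r)$ *passes* if

$$2r+s_1+\dots+s_n\le Cs.\tag{7}$$

Let $\rho(s)$ be the largest $r$ for which $(s,r)$ passes. If there is none, the recursion *fails*.

**Theorem 4:** Every tree network with shared links and capacities in $S$ admits guarantee $1/C$ if and only if the recursion does not fail. In that case, two children per host suffice.

Appendix D contains the proof. We record two consequences.

*Two speeds.* Let $S=\{t,1\}$ with $t<1$. We need $C\ge2$. If $C\ge2/t$, then $\rho(t)=1$ and $(1,1)$ passes. Otherwise $(1,1)$ passes exactly when $C\ge2+t$. The best guarantee is thus $1/\min\{2/t,\,2+t\}$. Its least value is $(\sqrt3-1)/2$, at $t=\sqrt3-1$.

*Separated speeds.* Suppose consecutive speeds differ by a factor of at least two. For $C<4$, only $r=s$ can pass. The best guarantee is therefore

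$$\Big(2+\max_{s\in S}\frac1s\sum_{t\in S,\ t<s}t\Big)^{-1}>\frac13.$$

For $S=\{10,100,1000\}$ it equals $100/211$.

### C. Discussion

*Utilities.* Let $\alpha^*$ be the constant for the link model in use. For all increasing utilities $U_f$, the best rates on our tree have aggregate utility at least $\sum_fU_f(\alpha^*b_f)$. No overlay tree exceeds $\sum_fU_f(b_f)$. One tree thus approximates the joint choice of tree and rates for all utilities simultaneously.

The factor $\alpha^*$ is sharp in this statement too. Given $\alpha>\alpha'>\alpha^*$, take a network that does not admit guarantee $\alpha'$, and let $U_f(x)=1-e^{-ax/b_f}$. Every feasible allocation has aggregate utility at most $F-e^{-a\alpha'}$. For large $a$, this is less than $F-Fe^{-a\alpha}=\sum_fU_f(\alpha b_f)$.

*General graphs.* Suppose that the network is any connected undirected graph, each host has one access link, and routes can be chosen. Let $b_f$ be the capacity of a widest path from the server to $f$. A maximum-capacity spanning tree contains a widest path between every pair of nodes [12]. Theorems 1 and 2 apply to that tree after branches without hosts are removed, and Theorem 3 shows that the constants remain optimal.

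With arbitrary fixed routes, no constant is possible. Give each receiver its own router, and join these routers and the server to a hub, all by unit links. Route traffic from the server through the hub, and traffic between receivers over direct router-to-router links of capacity $1/F$. Then every $b_f$ is 1, but in any overlay tree some receiver gets at most $1/F$.

## VI. Related Work

The model, including the data constraint, is that of Cui, Xue and Nahrstedt [1], who take the overlay tree as given. Cohen and Kaempfer [4] study the choice of unicast paths that maximizes a common rate, prove it NP-complete, and give heuristics. The factor $1/2$ obtained by walking around a tree is standard in that setting. Cui, Xue and Nahrstedt [5] prove that finding the best max-min tree is NP-hard and give a $1/2$-approximation for that objective. Jin et al. [6] prove hardness of approximation for maximum-bandwidth trees. Theorem 3 shows that the factor $1/2$ does not extend to each receiver's own bottleneck rate.

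For heterogeneous rates, Kim, Lam and Lee [7] maximize the average rate of one tree in a model where congestion is confined to access links. Karagöz et al. [9] determine a multi-resolution capacity region under upload constraints, using many trees. The closest work is that of Takahashi, Saito, Shibata and Taura [8]. They use our benchmark on trees with symmetric bandwidths and attain it with several pipelines, so a receiver may have many parents. We know of no earlier determination of the best fraction for one tree.

Several ingredients of our proofs are familiar. Decomposing a rooted tree into paths is standard. Charikar, Naor and Schieber [10] round multicast rates geometrically in order to minimize routing cost. Optimizing the ratio of such a geometric sequence is a common device in online algorithms [11], where the number $3+2\sqrt2$ also occurs. The nested blocks of Lemma 5 resemble the recursive instances used against online Steiner tree algorithms [13]. What we add are the schedules that attain the exact constants and the recursion on relay rates that matches them.

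## VII. Concluding Remarks

On tree networks, one overlay tree can always give every receiver $3-2\sqrt2$ of its bottleneck rate with shared links, and twice that with symmetric full-duplex links. Neither fraction can be improved.

The constructions are centralized, assume fixed membership, and may produce deep trees. The networks that approach the limits are very large and use many closely spaced speeds. We have not determined the exact constants for asymmetric links, for two parents per receiver, or for the single objective $\sum_f\ln x_f$.

## Appendix A: Proof of Theorem 1

**Lemma 1:** Choose a schedule for every group, and feed the first-ranked receiver from the server at its bottleneck rate. The result is an overlay tree satisfying (2), with $x_f\ge b_f$ for all $f$. On each link of the spine of $v$:

1. the flows of the group of $v$ contribute either nothing or the upward and downward loads of one gap of its schedule;
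2. all other flows contribute at most $qb_v$ in each direction.

*Proof:* Every receiver except the first is a client in exactly one group, so it has one parent. Following parents within that group leads to an earlier-ranked receiver. Hence all receivers are connected to the server.

By S1, $x_f\ge b_f$. A flow sent by $v$ in its own group has rate at most $\beta\le b_v\le x_v$. Together with S2, this gives (2).

For a link on the spine of $v$, the group members below it form an initial segment of the positions. A flow of this group uses the link exactly when it leaves or enters that segment. This proves the first statement.

A flow in the group of $w$ uses only the spine of $w$ and the spines of its own endpoints. So the remaining flows on the spine of $v$ are the flow into $v$ and the flows that $v$ sends as a client. The former runs downward at rate at most $qb_v$. The latter run upward with total rate at most $qb_v$, by S3. ∎

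**Lemma 2:** A zigzag chain with rates $r_1>\dots>r_n$ puts total load at most $r_1+\dots+r_n$ on every gap.

*Proof:* Consider a walk that sweeps the whole line $n$ times: from 0 to $m$, back to 0, and so on. In sweep $j$ it stops at the members of $W_j$. The stops occur in the order of the chain. Each flow therefore corresponds to the piece of the walk between its two ends, and these pieces are disjoint.

If a flow into $W_j$ crosses a gap, its piece also crosses that gap, during some sweep $i\le j$. Charge the flow to sweep $i$, noting that $r_j\le r_i$. Each sweep crosses the gap once, so it is charged at most once. ∎

*Proof of Theorem 1:* By (4), the zigzag chain of the classes satisfies S1. Its rates never increase and each client sends at most one flow, so S2 and S3 hold too.

By Lemmas 1 and 2 and Eq. (3), the load before Step 4 on a link $l$ of the spine of $v$ is at most

$$2qb_v+2Kb_v\le(3+2\sqrt2)\,c_l.$$

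Step 4 thus gives feasible rates with $x_f\ge b_f/(3+2\sqrt2)=(3-2\sqrt2)b_f$. A receiver has at most one child in its own group and at most one as a client. The server has one child. ∎

## Appendix B: Proof of Theorem 2

**Lemma 3:** There is a set $J$ satisfying (6).

*Proof:* By (3), $\sum_{k\ge3}\theta^k=2K-1-\sigma$. It suffices to obtain the first equation of (6).

Start with remainder $t=K-1$. For $k=3,4,\dots$, if $t\ge\theta^k$, put $k$ in $J$ and subtract $\theta^k$ from $t$. We claim that $0\le t\le\sum_{j\ge k}\theta^j$ just before step $k$.

This holds initially because $\sigma<1<K$. A subtraction preserves it. If there is no subtraction, then $t<\theta^k\le\sum_{j>k}\theta^j$, because $\theta\ge1/2$. The claim follows, so the remainder tends to zero. ∎

**Lemma 4:** For $\beta=1$, Table II defines a schedule with load at most $K$ in each direction on every gap.

*Proof:* Every client is visited once, and every chain starts at 0 or at a client already served. So the flows form a tree.

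A member of $V_k$ receives at rate $\theta^k$, except that members of $V_0$ above $y$ receive at rate $\sigma$. The latter have $b_i\le\sigma$ by the choice of $y$. Hence (4) gives S1. Rates never increase from parent to child, since $1>\sigma>\theta$. This gives S2.

A member of $V_k$ other than $y$ either continues its own chain or starts at most two chains of total rate at most $\sigma\theta^k$. In both cases it sends at most $\theta^k<qb_i$. Client $y$ sends at most $\sigma$ in Step 1, whether or not $y=z$. In Step 2 it sends at most $\theta^k$ for each $k=3,6,\dots$, hence at most $\tau$. In Step 3 it sends at most $K-\sigma$. By (5), its total is at most $K+\tau<q\sigma<qb_y$. This gives S3.

For the loads, note that every Up chain starts below all its members, so it only moves upward. A Down chain crosses each gap downward at most once. It can move upward only in its first flow, and only across gaps above its starting host.

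*Gaps below $y$.* Step 2 does not use them. Since $z\ge y$, no Down chain crosses them upward. By (6), Steps 1 and 3 give upward load at most $1+(K-1)=K$ and downward load at most $\sigma+(K-\sigma)=K$.

*Gaps above $y$.* Step 3 does not use them. In Step 1, the chain through $V_0$ contributes $\sigma$ upward below $z$. The two Down chains contribute at most $\sigma$ upward above $z$, and at most $\sigma$ downward anywhere. So Step 1 contributes at most $\sigma$ in each direction. In the same way, index $k$ of Step 2 contributes at most $\theta^k$ in each direction. The total in each direction is at most $\sigma+\tau<K$. ∎

*Proof of Theorem 2:* By Lemmas 1 and 4, each direction of a link $l$ on the spine of $v$ carries at most $(q+K)b_v\le(q+K)c_l$ before the final division. By (3), $1/(q+K)=6-4\sqrt2$. ∎

## Appendix C: Proof of Theorem 3

Fix $C>0$, and let links be shared. Call a network *monotone* if capacities never increase along a downward path. In such a network, $b_f$ is the capacity of the access link of $f$.

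A *gadget of size $s$* is a link of capacity $s$ together with a monotone subtree below it, whose capacities are at most $s$. It must contain a receiver, its *anchor*, that is reached from the top through links of capacity $s$ only. A *copy* of a gadget in a network is a link and everything below it, isomorphic to the gadget.

In a $C$-solution on a monotone network, the anchor receives at rate at least $s$. By (2), so does every receiver on the overlay path from the server to the anchor. Hence:

> (∗) Every copy of a gadget of size $s$ contains a receiver that is fed from outside the copy at rate at least $s$.

A gadget *blocks $r$* if, in every $C$-solution on every monotone network, no flow of rate at least $r$ starts inside a copy of the gadget and ends outside that copy. A gadget that blocks $r$ blocks all larger numbers. Multiplying its capacities by $\lambda$ gives a gadget that blocks $\lambda r$.

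**Lemma 5:** Let $n\ge0$, and let $G_1,\dots,G_n$ be gadgets of sizes $s_1>\dots>s_n$, all at most $s$. Suppose that every $G_j$ blocks $r$, that $G_j$ blocks $s_{j-1}$ for $j\ge2$, and that

$$2r+s_1+\dots+s_n>Cs.$$

Then some gadget $G$ of size $s$ blocks $r$. It is built from copies of the $G_j$, links of capacity $s$, and routers of degree three.

*Proof:* Choose an integer $M$ with $M>2Cs/s_j$ for all $j$. Let $w_{n+1}$ be the empty word. For $j=n,\dots,1$, let $w_j$ consist of $M+1$ copies of $w_{j+1}$ separated by $M$ letters $j$.

Take a downward path of $|w_1|+1$ links of capacity $s$, ending at an anchor $v$. Label its inner routers by the letters of $w_1$. Hang a copy of $G_j$ from each router labelled $j$. This is $G$.

A *$j$-block* is the subpath of $|w_j|+1$ links corresponding to one of the recursive occurrences of $w_j$, together with the gadgets at its inner routers. For $j\le n$, it consists of $M+1$ blocks of index $j+1$, separated by $M$ routers labelled $j$ and their gadgets. An $(n+1)$-block is one link.

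Consider a $C$-solution on a monotone network containing a copy of $G$.

*Step 1: some path link $l$ carries flows $f_1,\dots,f_n$, where $f_j$ has rate at least $s_j$ and ends in a gadget labelled $j$.*

Let $B$ be a $j$-block with $j\le n$. By (∗), there are $M$ distinct flows of rate at least $s_j$, one entering each gadget labelled $j$ in $B$. Those that start outside $B$ use one of its two end links, so they number at most $2Cs/s_j<M$.

One of the $M$ flows, which we call $f_j$, therefore starts in another hanging gadget of $B$. That gadget has a label $i\ge j$. If $i>j$, it blocks $s_{i-1}\le s_j$, which is impossible. So $f_j$ joins two different gadgets labelled $j$. It traverses all path links of some $(j+1)$-block between them.

Start with the unique 1-block, and repeat the argument inside the block just found. After $n$ rounds we reach the required link $l$. The flows $f_j$ are distinct because they end in different gadgets.

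*Step 2: no flow of rate at least $r$ leaves $G$.*

Suppose that such a flow $g$ exists. All hanging gadgets block $r$, so $g$ starts at $v$ and uses $l$.

By (2), all flows on the overlay path from the server to $v$ have rate at least $r$. This overlay path contains no receiver of a hanging gadget, since it could not leave that gadget again. Thus the parent of $v$ lies outside $G$, and the flow into $v$ also uses $l$.

Neither of these two flows ends in a hanging gadget, so both differ from all the $f_j$. The load of $l$ is at least $2r+\sum_js_j>Cs$, a contradiction. ∎

**Lemma 6:** If a gadget of size $s$ blocks $s$, then some network using only the capacities of that gadget has no $C$-solution.

*Proof:* Join $M>\max\{C,1\}$ copies of the gadget to the server's access link by a binary tree of routers. Give all new links, including that access link, capacity $s$. This network is monotone.

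By (∗), each copy is entered by a flow of rate at least $s$. This flow cannot come from another copy, so it comes from the server. The server's access link then has load at least $Ms>Cs$. ∎

*Proof of Theorem 3:* For shared links, let $C=1/\alpha<3+2\sqrt2$. Choose $\eta<1$ with $\eta(3+2\sqrt2)>C$. By Lemma 5 with $n=0$, a single unit link blocks every number above $C/2$.

Suppose that a gadget of size 1 blocks some $p>1$. Put $r=\eta p$ and $s_j=rp^{-j}$ for $j\ge1$, so that $s_1=\eta<1$. Let $G_j$ be this gadget scaled by $s_j$. Then $G_j$ blocks $ps_j$, which equals $r$ for $j=1$ and equals $s_{j-1}<r$ for $j\ge2$. Moreover,

$$2r+\sum_{j\ge1}s_j=\eta\Big(3+2(p-1)+\frac1{p-1}\Big)\ge\eta\,(3+2\sqrt2)>C.$$

Lemma 5 therefore applies with $s=1$ and some finite $n$. It gives a gadget of size 1 that blocks $\eta p$.

Since $\eta$ is fixed, finitely many repetitions give a gadget of size 1 that blocks a number at most 1, and hence blocks 1. Lemma 6 now gives a network with no $C$-solution. All its routers have degree three.

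Finally, halving rates that are feasible for full-duplex links makes them feasible for shared links. If $\alpha>6-4\sqrt2$, a network that does not admit $\alpha/2$ with shared links therefore does not admit $\alpha$ with full-duplex links. ∎

**Remark 1:** Suppose that we also require $x_f=b_f$ in a $C$-solution. Take $s=1$, and let the $G_j$ be single links of capacities $1>s_1>\dots>s_n>1/2$. By (2), the receiver of $G_j$ cannot send at rate $s_{j-1}$ or more, which is the only blocking property used in Step 1. Some unit link then has load above $n/2$, which is impossible for $n\ge2C$. So exactly proportional rates admit no constant guarantee.

## Appendix D: Proof of Theorem 4

**Lemma 7:** Suppose that $\rho$ is defined on all speeds below $s\in S$. If $r\in S$, $r\ge s$, and $(s,r)$ does not pass, then some gadget of size $s$ with capacities in $S$ blocks $r$.

*Proof:* Use induction on $s$. Let $s_0=r,s_1,\dots,s_n$ be the sequence for $(s,r)$. For $j\ge1$ we have $s_{j-1}>\rho(s_j)\ge s_j$, so $(s_j,s_{j-1})$ does not pass.

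By induction, some gadget $G_j$ of size $s_j$ with capacities in $S$ blocks $s_{j-1}$. It also blocks $r\ge s_{j-1}$. Since (7) is violated, Lemma 5 applies. This includes the base case, where $n=0$. ∎

For a receiver $v$, let $T_v$ consist of the top link of its spine and everything below that link. It is the union of the spine of $v$ and the subnetworks $T_u$ of its clients.

**Lemma 8:** Suppose that the recursion does not fail and that all capacities lie in $S$. Let $r\in S$ satisfy $b_v\le r\le\rho(b_v)$. One flow of rate $r$, sent from outside to a suitable receiver of $T_v$, can be extended to an overlay tree on the receivers of $T_v$ such that:

1. constraint (2) holds, $x_f\ge b_f$ for all $f$, and $x_v=r$;
2. $v$ has at most one child, and every other receiver has at most two;
3. each link $l$ of $T_v$ has load at most $Cc_l$, even after adding one flow of rate at most $r$ from $v$ to the outside.

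*Proof:* Use induction on the number of receivers in $T_v$, and put $s=b_v$. For each client $u$, the induction hypothesis lets us treat $T_u$ as a single relay. It accepts one flow of any rate in $S\cap[b_u,\rho(b_u)]$ and can emit one flow of no greater rate, after which $u$ has at most two children.

First take the clients with $\rho(b_u)\ge r$. Since $b_u\le s\le r$, they accept rate $r$. Pass the entering stream through them from top to bottom, and then to $v$. This puts load $r$ on each link of the spine.

Every remaining client has $\rho(b_u)<r\le\rho(s)$. Hence $b_u\ne s$, so $b_u<s$. Put $t_0=r$. For $j=1,2,\dots$, let $t_j$ be the largest $b_u$ among the clients not yet assigned. Let $W_j$ consist of all such clients with $\rho(b_u)\ge t_j$. This set includes the clients with $b_u=t_j$, and all its members accept rate $t_j$.

The $t_j$ decrease strictly, and they satisfy $t_j<s$ and $\rho(t_j)<t_{j-1}$ for $j\ge1$. Let $s_0,s_1,\dots$ be the sequence for the pair $(s,\rho(s))$. We have $t_0\le s_0$. If $t_{j-1}\le s_{j-1}$, then $t_j$ is a candidate in the definition of $s_j$. So $s_j$ exists and $t_j\le s_j$, for every $j$ for which $t_j$ is defined.

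Serve $W_1,W_2,\dots$ from $v$ by the zigzag chain with rates $t_1,t_2,\dots$. Properties 1 and 2 hold. By Lemma 2, the load on a spine link $l$, including the extra flow out of $v$, is at most

$$2r+\sum_{j\ge1}t_j\le2\rho(s)+\sum_{j\ge1}s_j\le Cs\le Cc_l.$$

The other links of $T_v$ are covered by the induction hypothesis. When $v$ has no clients, the same bound gives the base case. ∎

*Proof of Theorem 4:* If the recursion fails at $s$, then $(s,s)$ does not pass. Lemmas 7 and 6 give a network with capacities in $S$ and no $C$-solution.

Otherwise, take any tree network with capacities in $S$, and let $v$ be its first-ranked receiver. Then $T_v$ is the whole network. Lemma 8, with $r=b_v$ and the server as the outside sender, gives a $C$-solution with at most two children per host. ∎
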